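# Delete or Mask? The Negative Role of Misaligned Pairs in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A text-image pair enters the contrastive loss both as a positive and as a negative. Hu et al. (2024) attach an influence function to each role and use them to find misaligned pairs. Once such a pair is found, its positive role must go, but its text and image are still valid negatives. Should they be kept? We answer this question for calibrated parametric models at every batch size. The key is an exact identity: averaged over batches, the negative influence is minus the sum of the two conditional means of the positive influence. Negatives taken from clean pairs therefore cancel sampling noise, and other negatives dilute the cancellation. If misalignment comes from shuffled texts, deleting is never worse than keeping. If a fraction $\eta$ of the pairs is unrelated, deleting is at least as good in every model if and only if the maximal correlation between the modalities is at most $1/(2-\eta)$. Deleting loses at most a factor of two in variance, while keeping can lose an unbounded factor. Finally, crediting each misaligned image with the negative influence of the *texts that would match it*, and conversely, dominates both rules and is efficient for unrelated pairs.

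## 1. Introduction

The datasets used to train CLIP-style models (Radford et al., 2021) contain many misaligned pairs. Two remedies are common. One filters the dataset (Gadre et al., 2023), which we call *deleting*. The other lowers the weight of a suspect pair's own loss terms but leaves the pair in every other softmax denominator (Yang et al., 2023). We call its zero-weight version *masking*. In the language of the extended influence function ECIF of Hu et al. (2024), deleting removes both influences of a pair, and masking removes only the positive one.

Masking looks like the better choice, because it gives a larger pool of negatives from the correct distributions. Testing this intuition raises three difficulties. (i) The two rules have the same population loss, so an analysis of population minimizers cannot separate them. (ii) The same pairs act as positives and as negatives, and assuming independent negatives erases the effect in question. (iii) At finite batch size, neither averaged influence has a simple closed form.

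We handle these difficulties by relating the two influences to each other. Our contributions are the following.

- We prove that the positive influence determines the negative influence, through a formula that does not involve the batch size (Theorem 4.2).
- We compute the covariances of deleting and masking, and find the exact threshold below which deleting always wins (Theorems 5.1 and 5.3). For finite models with free biases, deleting has the smaller test loss on both sides of the threshold (Theorem 5.4).
- We construct a cross-modal edit that dominates both rules and is efficient when the misaligned pairs are unrelated (Theorem 5.5).

## 2. Related Work

**Contrastive Learning.** That an optimal softmax is the posterior of the positive's position goes back to van den Oord et al. (2018). Ma & Collins (2018) prove asymptotic normality with independently drawn negatives. Arora et al. (2019) show that more negatives per anchor can hurt through class collisions. Our effect is different, since both rules use the same number of negatives per anchor.

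Nakada et al. (2023) and Pareek et al. (2025) analyze noisy pairs in linear models, the former with unpaired data and the latter with filtering. Emara et al. (2026) compare soft weighting with filtering empirically. We know of no earlier result that isolates the value of the negative role.

**Influence Function.** Influence functions (Koh & Liang, 2017) have been adapted to non-decomposable losses (Deng et al., 2024) and have inspired scores for CLIP data (Ki & Chung, 2026). The split into two roles that we study is due to Hu et al. (2024), who treat the two influences as separate quantities.

**Variance Reduction.** Estimating a known nuisance distribution can lower variance (Henmi & Eguchi, 2004), as Uehara et al. (2018) show for noise-contrastive estimation. Our cancellation is of this kind, but with two modalities its benefit can reverse. Liu et al. (2024) use the two conditional-mean operators to analyze data balancing, including its link to CLIP. They treat the mean of a fixed function with known marginals, whereas we treat the trained parameter.

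Efficient estimation with marginal information is studied by Bickel et al. (1991) and Berrett (2024). The bound in Theorem 5.5 is Berrett's variational bound applied to the total influence, and the correction has his additive form. What we add is its expression through cross-modal negative influence, the comparison with masking, and the use of the model's softmax in place of nonparametric regression.

## 3. Preliminaries

**Contrastive Loss.** Let $Z=(X,Y)\sim P$ be a text-image pair with non-degenerate marginals $\mu$ and $\nu$. Let $s_\theta(x,y)$ be a similarity score, such as a cosine divided by a temperature. For a batch $Z_1,\dots,Z_B$ with $B\ge2$, put $S_{kj}=s_\theta(X_k,Y_j)$ and

$$\ell_k^{\rm T2I}=-S_{kk}+\log\sum_j e^{S_{kj}},\qquad \ell_k^{\rm I2T}=-S_{kk}+\log\sum_j e^{S_{jk}},\qquad \ell_k=\ell_k^{\rm T2I}+\ell_k^{\rm I2T}.$$

The population loss is $R(\theta)=\mathbb E\,\ell_1$ for an i.i.d. batch.

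**Assumption 3.1 (regularity).** The set $\Theta\subset\mathbb R^d$ is compact and convex, with interior point $\theta^*$. The score is $C^3$ in $\theta$, and it and its derivatives up to order three are bounded by $M$. For some $c_0>0$, $\operatorname{Var}_P(s_\theta-s_{\theta^*})\ge c_0|\theta-\theta^*|^2$.

**Assumption 3.2 (calibration).** The density $w=dP/d(\mu\otimes\nu)$ is proportional to $e^{s_{\theta^*}}$.

Calibration says that the model contains the pointwise mutual information, up to a constant. Both assumptions hold throughout unless we say otherwise.

**Influence Functions.** Let $H=\nabla^2R(\theta^*)$. With gradients taken at $\theta^*$, the batch-averaged positive and negative influences are

$$\psi(z)=-H^{-1}\mathbb E[\nabla\ell_1\mid Z_1=z],\qquad \chi(z)=-H^{-1}\mathbb E\Big[\sum_{k\ge2}\nabla\ell_k\,\Big|\,Z_1=z\Big].$$

The total influence is $\varphi=\psi+\chi$. Other pairs see $X_1$ only in their I2T terms and $Y_1$ only in their T2I terms. Hence $\chi(x,y)=\chi_X(x)+\chi_Y(y)$, and we take both summands centered.

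Striking pair 1 from the other denominators leaves a batch of size $B-1$, whose mean gradient is zero. So $\chi$ measures the exact removal of the negative role. We do not use the Taylor surrogate by which ECIF approximates that removal.

**Conditional Means.** On the space $L^2_0(P)$ of centered square-integrable functions, let

$$E_Xu=\mathbb E[u\mid X],\qquad E_Yu=\mathbb E[u\mid Y],\qquad K=E_X+E_Y.$$

Operators act coordinatewise on vectors, and $\langle u,v\rangle=\mathbb E_P[uv^\top]$. The *maximal correlation* is $\rho=\sup_{f,g}\operatorname{Corr}(f(X),g(Y))$. We use the standard fact

$$0\preceq K\preceq(1+\rho)I,\qquad 1+\rho\in\operatorname{spec}K.\tag{1}$$

Indeed, $K=JJ^*$ for the map $J(f,g)=f+g$ on $L^2_0(\mu)\oplus L_0^2(\nu)$, and $\|J\|^2=\sup\mathbb E(f+g)^2/(\mathbb Ef^2+\mathbb Eg^2)=1+\rho$.

## 4. Influence in the Two Roles

### 4.1. Influence as a Positive

Let $T=\nabla s_{\theta^*}-\mathbb E_P\nabla s_{\theta^*}$. The proofs for this section are in Appendix B.

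**Proposition 4.1.** *There is a self-adjoint operator $A$ on $L^2_0(P)$, depending only on $P$ and $B$, such that $\frac12e^{-8M}I\preceq A\preceq2I$ and*

$$H=\langle T,AT\rangle,\qquad\psi=H^{-1}AT.$$

*Moreover, for some $c>0$ independent of $B$,*

$$R(\theta)-R(\theta^*)\ge c|\theta-\theta^*|^2\quad\text{on }\Theta.\tag{2}$$

### 4.2. Influence as a Negative

A calibrated softmax leaves a residual that is uncorrelated with the unordered set of candidates. So the effect of an image as the true candidate must be offset by its effect in the other $B-1$ positions.

**Theorem 4.2.** *For every $B\ge2$,*

$$\chi_X=-E_X\psi,\qquad\chi_Y=-E_Y\psi,\qquad\varphi=(I-K)\psi.$$

By (1), $\operatorname{Cov}\varphi\preceq\operatorname{Cov}\psi$. On an eigenfunction of $K$ with eigenvalue $\kappa$, the negative role cancels a fraction $\kappa$ of the positive role. When $\kappa>1$ it overshoots and reverses the sign. This overshoot produces the threshold in Section 5.

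The identity is stable under small errors of calibration.

**Proposition 4.3.** *Replace Assumption 3.2 by (2) and boundedness of $\log w$. Let $\delta^2=\operatorname{Var}_P(s_{\theta^*}-\log w)$. Then*

$$\|\chi_X+E_X\psi\|_{L^2}+\|\chi_Y+E_Y\psi\|_{L^2}\le C\delta,$$

*where $C$ depends only on $d$, $M$, $c$ and $\|\log w\|_\infty$.*

## 5. Applications to Misaligned Data

The dataset has $m$ clean pairs $Z_1,\dots,Z_m$, i.i.d. from $P$, and $n-m$ pairs flagged as misaligned. The fractions $\lambda=m/n$ and $\eta=1-\lambda$ are fixed in $(0,1)$. The flagged pairs are drawn independently from

$$Q_\gamma=\gamma P+(1-\gamma)\,\mu\otimes\nu,\qquad\gamma\in[0,1].$$

Their texts are then permuted among them, by any permutation independent of the data. Thus $\gamma=1$ describes *shuffled* texts and $\gamma=0$ describes *unrelated* pairs. Flagged items have the correct marginals, so masking introduces no bias.

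### 5.1. Deleting versus Masking

Write $\ell_\theta(k;J)$ for the loss of pair $k$ when its negatives are indexed by $J$. For $N\in\{m,n\}$, define

$$L_N(\theta)=\frac1m\sum_{k\le m}\binom{N-1}{B-1}^{-1}\sum_{J\subset[N]\setminus\{k\},\ |J|=B-1}\ell_\theta(k;J).$$

Up to a factor, this is the expected loss of the clean pairs in a random batch from the first $N$ pairs. Let $\hat\theta_{\rm del}$ minimize $L_m$, and let $\hat\theta_{\rm mask}$ minimize $L_n$.

For each estimator, $\Sigma$ denotes $m$ times the covariance of its leading term. For fixed $B$, this is the covariance of the Gaussian limit of $\sqrt m(\hat\theta-\theta^*)$.

**Theorem 5.1.** *As $m\to\infty$, for any batch sizes $B=B_m\in[2,m]$,*

$$\begin{aligned}\hat\theta_{\rm del}-\theta^*&=\frac1m\sum_{i\le m}(\psi+\chi)(Z_i)+O_P(1/m),\\ \hat\theta_{\rm mask}-\theta^*&=\frac1m\sum_{i\le m}\psi(Z_i)+\frac1n\sum_{i\le n}\chi(Z_i)+O_P(1/m).\end{aligned}\tag{3}$$

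*With $\beta=1+\lambda(1-\gamma)$,*

$$\Sigma_{\rm del}=\langle\psi,(I-K)^2\psi\rangle,\qquad\Sigma_{\rm mask}-\Sigma_{\rm del}=\eta\,\big\langle\psi,K[I-\beta(K-I)]\psi\big\rangle.\tag{4}$$

*Remark 5.2.* ECIF fixes one random partition into batches. If each rule trains on one such partition of its pool, (3) holds with remainder $O_P((mB)^{-1/2})$, which is negligible as $B\to\infty$. Also, (3) uses calibration only through (2). In the setting of Proposition 4.3, (4) therefore holds up to $O(\delta)$, uniformly in $B$. See Appendix C for the proofs.

**Theorem 5.3 (threshold).** *Fix $B\ge2$, $\lambda$, $\gamma$, and any $P$ with $\log w$ bounded. Then $\Sigma_{\rm del}\preceq\Sigma_{\rm mask}$ for every model satisfying Assumptions 3.1 and 3.2 if and only if*

$$\rho\le\frac1{1+\lambda(1-\gamma)}.$$

*For shuffled texts this always holds, and for unrelated pairs it reads $\rho\le1/(2-\eta)$. On both sides of the threshold,*

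$$\Sigma_{\rm mask}\succeq(\lambda^2+\eta^2)\,\Sigma_{\rm del}\succeq\tfrac12\Sigma_{\rm del}.\tag{5}$$

Section 6 shows that the constant $\lambda^2+\eta^2$ is best possible, and that no reverse inequality holds with any constant.

### 5.2. Test Loss

Above the threshold, masking helps in some directions and hurts in others. If the model can express a bias for each text and each image, the losses outweigh the gains. For fixed $B$, the limit law of $m(R(\hat\theta)-R(\theta^*))$ has mean $\mathcal E=\frac12\operatorname{tr}(H\Sigma)$.

**Theorem 5.4.** *Let $\mu$ and $\nu$ have finite supports $\mathcal X$ and $\mathcal Y$. Suppose the span of the coordinates of $T$ contains $L^2_0(\mu)$ and $L^2_0(\nu)$. Then, for all $\rho$, $\gamma$ and $B$,*

$$\mathcal E_{\rm mask}-\mathcal E_{\rm del}=\frac\eta2\operatorname{tr}(AK)>0.$$

*As $B\to\infty$, this tends to $\frac\eta2\big(|\mathcal X|+|\mathcal Y|-2-2\operatorname{Var}_{\mu\otimes\nu}w\big)$.*

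### 5.3. Cross-Modal Editing

The flagged items do carry information. To extract it, consider edits of the form

$$\hat\theta_{\rm del}+\frac1{n-m}\sum_{i>m}\big(f(X_i)+g(Y_i)\big)-\frac1m\sum_{i\le m}\big(f(X_i)+g(Y_i)\big).\tag{6}$$

Deleting takes $f=g=0$. By (3), masking takes $(f,g)=\eta(\chi_X,\chi_Y)$ to leading order. We take instead the solution of

$$f=\eta\,E_X(\chi_Y-g),\qquad g=\eta\,E_Y(\chi_X-f).\tag{7}$$

This system is an $\eta$-contraction in the supremum norm, so it has a unique bounded solution. For small $\eta$ we get $g\approx\eta E_Y\chi_X$. A flagged image thus contributes the negative influence of the texts that would match it. Algorithm 1 in Appendix A estimates $f$ and $g$ from the data and returns $\hat\theta_{\rm cross}$.

To state optimality, let $P_t=(1+tu)P$ for bounded centered $u$, and let $\theta(P_t)$ minimize the population loss under $P_t$. An estimator is *regular* if, for data generated from $P_{t/\sqrt m}$, the quantity $\sqrt m(\hat\theta-\theta(P_{t/\sqrt m}))$ has a limit law that depends on neither $t$ nor $u$.

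**Theorem 5.5.** *Fix $B\ge2$. For every $\gamma\in[0,1]$, $\sqrt m(\hat\theta_{\rm cross}-\theta^*)$ converges in law to $N(0,\Sigma_{\rm cross})$, where*

$$\Sigma_{\rm cross}\preceq\Sigma_{\rm del}\qquad\text{and}\qquad\Sigma_{\rm cross}\preceq\Sigma_{\rm mask}.$$

*For $\gamma=0$, all three estimators are regular and*

$$\Sigma_{\rm cross}=\lambda\,\langle\varphi,(\lambda I+\eta K)^{-1}\varphi\rangle.$$

*In that case no regular estimator has a smaller limiting variance in any direction.*

The algorithm does not need to know $\gamma$. Theorems 5.3 to 5.5 are proved in Appendix D.

## 6. A Worked Example

Let $x,y\in\{\pm1\}$ and $P(x,y)=(1+\rho xy)/4$ with $0\le\rho<1$. The maximal correlation is $\rho$. The model

$$s_\theta=\theta_1xy+\theta_2(x+y)+\theta_3(x-y)$$

is calibrated at $\theta^*=(\operatorname{artanh}\rho,0,0)$.

The coordinates of $T=(xy-\rho,\ x+y,\ x-y)$ form an orthogonal basis of $L^2_0(P)$. They are eigenfunctions of $K$ with eigenvalues $0$, $1+\rho$ and $1-\rho$. Proposition 4.1 gives $\langle\psi,T\rangle=I$, so $\psi_j=T_j/\operatorname{Var}T_j$ for every $B$.

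Take $\gamma=0$, and set $r=\rho$ for $\theta_2$ and $r=-\rho$ for $\theta_3$. For $\rho>0$, the variances satisfy

$$\frac{\text{mask}}{\text{delete}}=\lambda^2+\frac{\eta(1-\lambda r)}{r^2},\qquad\frac{\text{cross}}{\text{delete}}=\frac\lambda{1+\eta r}.$$

*Table 1. Variance relative to deleting, from these formulas, for $\eta=0.3$. The threshold is $\rho\approx0.588$.*

| $\rho$ | Parameter | Masking | Cross-modal edit |
|---|---|---|---|
| 0.3 | $\theta_2$ | 3.12 | 0.64 |
| 0.3 | $\theta_3$ | 4.52 | 0.77 |
| 0.9 | $\theta_2$ | 0.63 | 0.55 |
| 0.9 | $\theta_3$ | 1.09 | 0.96 |

As $r\to1$ the first ratio tends to $\lambda^2+\eta^2$, so (5) is sharp. As $r\to0$ it diverges. At $\rho=0$ even the rates differ: deleting estimates $\theta_2$ and $\theta_3$ with error $O_P(1/m)$, while masking has error of order $m^{-1/2}$.

**Calibration cannot be dropped.** Let $X=Y$ be uniform on $\{1,2,3\}$, and let $s_\theta=\theta T$. Take $T$ symmetric with zero diagonal, $T(1,2)=1$, $T(1,3)=-1$ and $T(2,3)=0$. Then $R'(0)=0$ and $R''>0$, so (2) and (3) hold with $\theta^*=0$. Both influences equal $-2H^{-1}(1-1/B)\int T(x,\cdot)\,d\nu$, so here the roles reinforce each other. For $\gamma=1$, (3) gives $\Sigma_{\rm mask}=\frac{1+3\lambda}4\Sigma_{\rm del}<\Sigma_{\rm del}$.

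## 7. Conclusion

In a calibrated contrastive model, the negative role of a pair acts as a control variate for its positive role. This determines when misaligned pairs should be deleted, and it leads to a cross-modal rule that improves on both deleting and masking. The results assume fixed dimension, exact or near calibration, and correct flags. We prove efficiency only for unrelated pairs; the efficiency bound for shuffled texts remains open.

## 8. Impact Statement

This work is theoretical and reports no experiments on trained networks. We see no risks beyond those of data curation in general.

## A. Algorithm

**Algorithm 1 (cross-modal edit).**

1. Take the first $m_0=\lceil\sqrt m\rceil$ clean pairs as a pilot. Let $\tilde\theta$ be the deletion estimator on the pilot, and let $\tilde H$ be the Hessian of the pilot objective at $\tilde\theta$. If $\tilde H$ is singular, return $\hat\theta_{\rm del}$.
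2. Let $\tilde\chi_Y(y)$ be $-(B-1)\tilde H^{-1}$ times the average of $\nabla\ell^{\rm T2I}$ at $\tilde\theta$. The average runs over all pilot anchors and all sets of negatives made of $y$ and $B-2$ other pilot images. Define $\tilde\chi_X$ symmetrically.
3. Put
$$\tilde E_Xu(x)=\frac{\sum_{j\le m_0}e^{s_{\tilde\theta}(x,Y_j)}u(Y_j)}{\sum_{j\le m_0}e^{s_{\tilde\theta}(x,Y_j)}},$$
and define $\tilde E_Y$ symmetrically.
4. Solve (7) with $\tilde\chi$ and $\tilde E$ by iteration. Call the solution $(\tilde f,\tilde g)$, and let $\tilde h=\tilde f+\tilde g$.
5. Return
$$\hat\theta_{\rm cross}=\hat\theta_{\rm del}+\frac1{n-m}\sum_{i>m}\tilde h(Z_i)-\frac1{m-m_0}\sum_{m_0<i\le m}\tilde h(Z_i).$$

## B. Influence in the Two Roles

For a function $U(x,y)$, write $U_j=U(X_1,Y_j)$. Let $p_j=w_j/\sum_lw_l$, and define the residual $G_U=U_1-\sum_jp_jU_j$.

**Lemma B.1.** *If $U$ and $F(X_1;Y_1,\dots,Y_B)$ are bounded and $F$ is symmetric in the images, then $\mathbb E[FG_U]=0$.*

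*Proof.* Let $\mathbb E_0$ denote expectation under $\mu\otimes\nu^{\otimes B}$. The law of $(X_1,Y_1,\dots,Y_B)$ has density $w_1$ with respect to this measure. By symmetry,

$$\mathbb E[FG_U]=\frac1B\,\mathbb E_0\Big[F\sum_kw_k\Big(U_k-\sum_jp_jU_j\Big)\Big]=0.\qquad\square$$

Set $A_1U(z)=\mathbb E[G_U\mid Z_1=z]$. Define $A_2$ in the same way with the modalities exchanged, and let $A=A_1+A_2$. Taking $F$ to be a function of $X_1$ gives $E_XA_1=0$. Also, $G_U=0$ when $U$ depends only on $x$. With the symmetric statements, we get

$$E_XA_1=A_1E_X=0,\qquad E_YA_2=A_2E_Y=0.\tag{8}$$

### B.1. Proof of Proposition 4.1

Let $U$ and $V$ be bounded. Apply Lemma B.1 to $UV$ with $F=1$, and to $V$ with $F=\sum_jp_jU_j$. This gives

$$\langle V,A_1U\rangle=\mathbb E\operatorname{Cov}_{j\sim p}(V_j,U_j).\tag{9}$$

The form is symmetric, and $0\le\langle U,A_1U\rangle\le\mathbb E\sum_jp_jU_j^2=\mathbb E_PU^2$. So $A_1$ and $A_2$ extend to self-adjoint operators between $0$ and $I$.

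For the lower bound, let $q$ be the softmax of any score bounded by $M$. Then $q_j\ge e^{-2M}/B$. We also have $e^{-2M}\le w\le e^{2M}$. Therefore

$$\mathbb E\operatorname{Var}_{j\sim q}(U_j)=\tfrac12\,\mathbb E\sum_{j\ne l}q_jq_l(U_j-U_l)^2\ge e^{-6M}\Big(1-\frac1B\Big)\,\mathbb E_\mu\operatorname{Var}_\nu U.$$

The Efron–Stein inequality for two variables gives

$$\mathbb E_\mu\operatorname{Var}_\nu U+\mathbb E_\nu\operatorname{Var}_\mu U\ge\operatorname{Var}_{\mu\otimes\nu}U\ge e^{-2M}\operatorname{Var}_PU.$$

So the expected softmax variances in the two directions sum to at least $\frac12e^{-8M}\operatorname{Var}_PU$. Taking $q=p$ gives the lower bound on $A$.

Next let $U=s_\theta-s_{\theta^*}$, and consider the population loss of $s_{\theta^*}+tU$ for $t\in[0,1]$. Its derivative at $0$ vanishes by Lemma B.1. Its second derivative is the sum just bounded. With Assumption 3.1, this proves (2).

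Finally, at $\theta^*$ we have $\nabla\ell_1^{\rm T2I}=-G_T$ and $\nabla^2\ell_1^{\rm T2I}=\operatorname{Cov}_{j\sim p}(T_j)-G_{\nabla^2s}$. Lemma B.1, (9) and their I2T versions give the formulas for $H$ and $\psi$. $\square$

### B.2. Proof of Theorem 4.2

Apply Lemma B.1 with $F=\sum_jv(Y_j)$, for bounded $v$. Since $G_T$ is symmetric in $Y_2,\dots,Y_B$,

$$\mathbb E[G_Tv(Y_1)]+(B-1)\,\mathbb E[G_Tv(Y_2)]=0.$$

Both $Y_1$ and $Y_2$ have law $\nu$, so

$$(B-1)\,\mathbb E[G_T\mid Y_2=y]=-E_YA_1T(y).\tag{10}$$

By exchangeability of the pairs, $H^{-1}$ times the left side is $\chi_Y(y)$. By (8), $E_YA_1T=E_YAT$. Hence $\chi_Y=-E_Y\psi$. The proof for $\chi_X$ is symmetric. $\square$

### B.3. Proof of Proposition 4.3

Identities (8) and (10) remain true for the residual $G_T$ defined through $w$. The actual T2I gradient is $-(G_T+D)$, where $D=\sum_j(p_j-q_j)T_j$ and $q$ is the softmax of $s_{\theta^*}$. The I2T direction is symmetric, and $H^{-1}$ is bounded by (2). So it suffices to prove

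$$\|D\|_{L^2}\le C\delta,\qquad\|\mathbb E[D\mid Y_2]-\mathbb ED\|_{L^2}\le C\delta/B.$$

Shift $s=s_{\theta^*}$ by a constant so that $\|s-\log w\|_{L^2(P)}=\delta$. Put $W_j=w_j(1,T_j)$ and $V_j=e^{s_j}(1,T_j)$. Since $\log w$ is bounded, $\|W_j-V_j\|_{L^2}\le C\delta$ for every $j$. Let bars denote averages over $j$, and let $\Phi(a,b)=b/a$. Then

$$D=\Phi(\bar W)-\Phi(\bar V)=\Big(\int_0^1\Phi'\big(\bar V+t(\bar W-\bar V)\big)\,dt\Big)(\bar W-\bar V).$$

The integral is bounded, which gives the first estimate.

Now replace $Y_2$ by an independent copy, and call the result $D'$. The integral changes by at most $C/B$. The last factor changes by at most $C\delta/B$ in $L^2$. So $\|D-D'\|_{L^2}\le C\delta/B$, and conditioning on $Y_2$ gives the second estimate. $\square$

## C. Approximation Error Bound

We prove Theorem 5.1 and Remark 5.2. Constants do not depend on $m$ or $B$.

The T2I part of $L_N$ uses the flagged pairs only through their multiset of images. The I2T part uses only their multiset of texts. Since $\chi$ is additive, neither side of (3) depends on the permutation. We undo it, so that $Z_1,\dots,Z_n$ are independent. For the same reason, $\mathbb EL_N=R$.

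**Step 1: bounded differences.** We have $\ell_k^{\rm T2I}-\log B=-S_{kk}+\log\big(B^{-1}\sum_je^{S_{kj}}\big)$. Each $\theta$-derivative of the logarithm, of order at most three, is a fixed smooth function of the average over $j$ of the vectors $(\partial^\alpha e^{S_{kj}})_{|\alpha|\le3}$. These vectors lie in a fixed box whose first coordinate is at least $e^{-M}$.

Each such derivative is therefore $O(1)$. Replacing one negative changes it by $O(1/B)$, and its mixed difference in two negatives is $O(1/B^2)$. The same holds for I2T.

A given index lies in a random $J$ with probability $(B-1)/(N-1)$. Two given indices do so with probability at most the square of this. Let $F$ be any derivative of $L_N-2\log B$ of order at most three, and let $\Delta_i$ denote the change on replacing $Z_i$. Separating the terms anchored at $i$ or $j$ from the others gives

$$|F|\le C,\qquad|\Delta_iF|\le\frac Cm,\qquad|\Delta_i\Delta_jF|\le C\Big(\frac1m\cdot\frac Bm\cdot\frac1B+\frac{B^2}{m^2}\cdot\frac1{B^2}\Big)=\frac{2C}{m^2}.$$

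Efron–Stein gives $\operatorname{Var}F=O(1/m)$. Let $F=\sum_SF_S$ be the Hoeffding decomposition, and let $\mathbb E_i$ integrate out $Z_i$. Then

$$\sum_{|S|\ge2}\|F_S\|_{L^2}^2\le\sum_{i<j}\|(I-\mathbb E_i)(I-\mathbb E_j)F\|_{L^2}^2=O(m^{-2}).\tag{11}$$

The same difference bounds show that $\psi$, $\chi_X$ and $\chi_Y$ are bounded uniformly in $B$.

**Step 2: linearization.** The variance bound, the uniform Lipschitz bound and compactness give $\sup_\Theta|L_N-R|\to0$ in probability. By (2), the minimizer $\hat\theta$ is consistent and $H\succeq2cI$.

At $\theta^*$, we have $\nabla L_N=O_P(m^{-1/2})$ and $\nabla^2L_N=H+O_P(m^{-1/2})$. Third derivatives are bounded. Expanding $\nabla L_N(\hat\theta)=0$ therefore gives

$$\hat\theta-\theta^*=-H^{-1}\nabla L_N(\theta^*)+O_P(1/m).$$

Counting the terms that contain $Z_i$ gives

$$-H^{-1}\mathbb E[\nabla L_N(\theta^*)\mid Z_i]=\frac1m\Big(\mathbf 1_{i\le m}\,\psi(Z_i)+\frac{m-\mathbf 1_{i\le m}}{N-1}\,\chi(Z_i)\Big).$$

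The coefficient of $\chi$ inside the bracket is $m/N+O(1/m)$. With (11), this proves (3).

**Step 3: covariances.** By (3), $\Sigma_{\rm del}=\operatorname{Cov}_P(\psi+\chi)$ and

$$\Sigma_{\rm mask}=\operatorname{Cov}_P(\psi+\lambda\chi)+\lambda\eta\operatorname{Cov}_{Q_\gamma}(\chi).\tag{12}$$

Under $\mu\otimes\nu$, the functions $E_Xu$ and $E_Yu$ are independent and centered. Hence

$$\operatorname{Cov}_{Q_\gamma}(E_Xu+E_Yu)=\langle u,(\gamma K^2+(1-\gamma)K)u\rangle.\tag{13}$$

Now (4) follows from Theorem 4.2 and the identity

$$(1-\lambda\kappa)^2+\lambda\eta\big(\gamma\kappa^2+(1-\gamma)\kappa\big)-(1-\kappa)^2=\eta\kappa\big(1-\beta(\kappa-1)\big).\qquad\square$$

**Proof of Remark 5.2.** Suppose $B$ divides $m$ and $n$. Condition on the random partition and on the permutation. First differences are still $O(1/m)$. Mixed differences are $O(1/(mB))$ for the $O(mB)$ pairs of indices that meet in a batch, and zero otherwise. So the bound in (11) becomes $O(1/(mB))$.

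The coefficient of an item's negative influence is now the clean fraction among its batch mates. This differs from $m/N$ by $O(1/B)$ in mean square, which contributes another $O(1/(mB))$ to the mean squared remainder.

The claim about $\delta$ follows by inserting Proposition 4.3 into Step 3. $\square$

## D. Applications to Misaligned Data

### D.1. Proof of Theorem 5.3

Let $\pi(\kappa)=\kappa(1-\beta(\kappa-1))$. If $\rho\le1/\beta$, then $\pi\ge0$ on $[0,1+\rho]$. By (1) and (4), $\Sigma_{\rm del}\preceq\Sigma_{\rm mask}$.

If $\rho>1/\beta$, then $\pi(1+\rho)<0$. By (1), the open set $\{u\in L^2_0(P):\langle u,\pi(K)u\rangle<0\}$ is nonempty. Centered finite sums $\sum_ia_i(x)b_i(y)$ with bounded factors are dense in $L^2_0(P)$, and $A$ is invertible. So some such sum $T$ has $AT$ in this open set.

The model $s_\theta=\log w+\theta T$, with $|\theta|\le1$ and $\theta^*=0$, satisfies both assumptions. Its $\psi$ is a nonzero multiple of $AT$. Hence $\Sigma_{\rm mask}<\Sigma_{\rm del}$.

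For (5), put $r=\kappa-1\in[-1,1]$. In (4), deleting has spectral multiplier $r^2$. When $\gamma=0$, masking has multiplier

$$\lambda^2r^2+\eta(1-\lambda r)\ge\lambda^2r^2+\eta^2\ge(\lambda^2+\eta^2)r^2.\tag{14}$$

When $\gamma=1$, the first part gives $\Sigma_{\rm mask}\succeq\Sigma_{\rm del}$. Since $\Sigma_{\rm mask}$ is affine in $\gamma$, (5) follows. $\square$

### D.2. Proof of Theorem 5.4

Define $\Pi u=T^\top H^{-1}\langle AT,u\rangle$. Since $H=\langle T,AT\rangle$, the operator $\Pi$ fixes each coordinate of $T$. By hypothesis it then fixes the range of $K$, so $\Pi\,\pi(K)=\pi(K)$. Using $\psi=H^{-1}AT$, we get

$$\operatorname{tr}\big(H\langle\psi,\pi(K)\psi\rangle\big)=\operatorname{tr}\big(H^{-1}\langle AT,\pi(K)AT\rangle\big)=\operatorname{tr}\big(A\Pi\,\pi(K)\big)=\operatorname{tr}\big(A\,\pi(K)\big).$$

Now $\pi(K)=K-\beta(E_XE_Y+E_YE_X)$. By (8) and cyclicity of the trace,

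$$\operatorname{tr}(A_iE_XE_Y)=\operatorname{tr}(A_iE_YE_X)=0\qquad(i=1,2).$$

So $\operatorname{tr}(A\,\pi(K))=\operatorname{tr}(AK)$. This is positive because $A\succ0$, $K\succeq0$ and $K\ne0$. With (4), the first claim follows.

As $B\to\infty$, the law of large numbers gives $A_1\to I-E_X$ and $A_2\to I-E_Y$. Thus

$$\operatorname{tr}(AK)\to\operatorname{tr}(2K-K^2)=\operatorname{tr}K-2\operatorname{tr}(E_XE_Y).$$

On $L^2_0(P)$ we have $\operatorname{tr}K=|\mathcal X|+|\mathcal Y|-2$ and $\operatorname{tr}(E_XE_Y)=\sum_{x,y}P(x|y)P(y|x)-1=\operatorname{Var}_{\mu\otimes\nu}w$. $\square$

### D.3. Proof of Theorem 5.5

**Step 1: the algorithm equals (6) up to $o_P(m^{-1/2})$.** By Appendix C, $\tilde\theta\to\theta^*$ and $\tilde H\to H$ in probability. So the event $\Omega=\{\|\tilde H^{-1}\|\le2\|H^{-1}\|\}$ has probability tending to one. On $\Omega$, the functions $\tilde\chi_X,\tilde\chi_Y,\tilde f,\tilde g$ are bounded by a constant.

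Let $Z_0\sim P$ be a fresh pair, and let $|\cdot|_*$ denote the maximum over $Z_0,\dots,Z_{m_0}$. We claim that

$$\varepsilon=|\tilde\chi_X-\chi_X|_*+|\tilde\chi_Y-\chi_Y|_*+|(\tilde E_X-E_X)(\chi_Y-g)|_*+|(\tilde E_Y-E_Y)(\chi_X-f)|_*$$

tends to zero in probability. By the uniform Lipschitz bounds, we may replace $(\tilde\theta,\tilde H)$ by $(\theta^*,H)$.

At a fixed evaluation point, line 2 of the algorithm is then an unbiased average with bounded differences $O(1/m_0)$. The numerator and denominator in line 3, divided by $m_0$, are averages with the same difference bound. The denominator is at least $e^{-M}$, and by calibration the ratio of the means is the required conditional mean. If the evaluation point belongs to a pilot pair, replace that pair inside the average by an independent copy, at a cost of $O(1/m_0)$. McDiarmid's inequality and a union bound give a maximal error $O_P(\sqrt{\log m_0/m_0})$. This proves the claim.

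Subtracting (7) from its empirical version gives

$$\tilde f-f=\eta\,\tilde E_X\big(\tilde\chi_Y-\chi_Y-(\tilde g-g)\big)+\eta\,(\tilde E_X-E_X)(\chi_Y-g),$$

and similarly for $\tilde g-g$. The operators $\tilde E_X$ and $\tilde E_Y$ take convex combinations over pilot points. So $e=\max(|\tilde f-f|_*,|\tilde g-g|_*)$ satisfies $e\le\eta e+\eta\varepsilon$, and $e\to0$ in probability. Evaluating at $Z_0$ and using boundedness on $\Omega$, we find that $\|\tilde f-f\|_{L^2(\mu)}$ and $\|\tilde g-g\|_{L^2(\nu)}$ tend to zero in probability.

Given the pilot, the two averages of $\tilde f-f$ in line 5 have the same mean. Their difference has variance $O(\|\tilde f-f\|^2_{L^2(\mu)}/m)$, and likewise for $\tilde g-g$. Restoring the pilot to the clean average of $f+g$ costs $O_P(\sqrt{m_0}/m)$. This completes the step. Asymptotic normality follows from (3) and the central limit theorem.

**Step 2: dominance.** Taking means in (7) shows that $f$ and $g$ are centered. Put $\omega=\eta/\lambda$ and $\sigma=\varphi-f-g$. Theorem 4.2 gives $E_X\varphi=E_X\chi_Y$. By (7),

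$$E_X\sigma=E_X(\chi_Y-g)-f=f/\omega,$$

and likewise $E_Y\sigma=g/\omega$. Thus $f+g=\omega K\sigma$ and $\varphi=(I+\omega K)\sigma$. By (6) and (13),

$$\Sigma_{\rm cross}=\big\langle\sigma,[I+\omega(\gamma K^2+(1-\gamma)K)]\sigma\big\rangle.$$

Since $0\preceq K\preceq2I$,

$$\Sigma_{\rm del}-\Sigma_{\rm cross}=\omega\,\big\langle\sigma,K[I+\gamma(I-K)+\omega K]\sigma\big\rangle\succeq0.$$

For $\gamma=0$ we get $\Sigma_{\rm cross}=\langle\sigma,(I+\omega K)\sigma\rangle=\langle\varphi,\sigma\rangle$, which is the stated formula. As a form in $\psi$, its multiplier is $\lambda r^2/(1+\eta r)$. Subtracting this from the masking multiplier in (14) gives

$$\lambda^2r^2+\eta(1-\lambda r)-\frac{\lambda r^2}{1+\eta r}=\frac{\eta(1+r)(1-\lambda r)^2}{1+\eta r}\ge0.$$

For $\gamma=1$, we have $\Sigma_{\rm mask}\succeq\Sigma_{\rm del}\succeq\Sigma_{\rm cross}$. The difference $\Sigma_{\rm mask}-\Sigma_{\rm cross}$ is affine in $\gamma$, so it is positive semidefinite for all $\gamma\in[0,1]$.

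**Step 3: efficiency for $\gamma=0$.** The population loss under $P_t$ is $\mathbb E[\ell_1\prod_{i\le B}(1+tu(Z_i))]$. By (2) and the implicit function theorem, it has a unique minimizer for small $t$, and

$$\frac d{dt}\theta(P_t)\Big|_{t=0}=-H^{-1}\mathbb E\Big[\nabla\ell_1\sum_{i\le B}u(Z_i)\Big]=\langle\varphi,u\rangle.$$

Clean pairs, flagged texts and flagged images are independent. Their likelihood ratios are $1+tu$, $1+tE_Xu$ and $1+tE_Yu$. The scores are bounded, so the family indexed by $t/\sqrt m$ is locally asymptotically normal. Its information is $\langle u,(I+\omega K)u\rangle$, and its central sequence is

$$\frac1{\sqrt m}\Big(\sum_{i\le m}u(Z_i)+\sum_{i>m}\big(E_Xu(X_i)+E_Yu(Y_i)\big)\Big).$$

For any bounded centered $f$ and $g$, the covariance of this sequence with $\sqrt m$ times the leading term of (6) is

$$\langle\varphi-f-g,u\rangle+\langle f,E_Xu\rangle+\langle g,E_Yu\rangle=\langle\varphi,u\rangle.$$

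This equals the derivative of the target. By Le Cam's third lemma, all three estimators are regular.

We now use the convolution theorem (van der Vaart & Wellner, 1996, Theorem 3.11.2). In a one-parameter locally asymptotically normal family with information $\mathcal I>0$, the limit law of a regular estimator of a real parameter with derivative $b$ is $N(0,b^2/\mathcal I)$ convolved with another law.

Fix $v\in\mathbb R^d$ with $v^\top\Sigma_{\rm cross}v>0$, since otherwise there is nothing to prove. Take $u=v^\top\sigma$, which is bounded and centered. For the parameter $v^\top\theta(P_t)$, Step 2 gives $b=\mathcal I=v^\top\Sigma_{\rm cross}v$. Every regular estimator therefore has limiting variance at least $v^\top\Sigma_{\rm cross}v$ in direction $v$. $\square$
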